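# Near-Optimal Message Passing for Spectral Ranking and Non-Reversible Markov Chains on Known Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral ranking scores items by the stationary distribution of a Markov chain built from comparison data. Accelerated spectral ranking (ASR; Agarwal et al., 2018) computes these scores by message passing. Even on ideal data its relaxation time is of order $\xi^{-1}$, where $\xi$ is the spectral gap of the network. The chain is generally not reversible, so standard acceleration methods do not apply.

We determine the round complexity of this computation up to polylogarithmic factors, when messages have $O(\log n)$ bits and the network, but not the data, is known in advance. On every connected $n$-node network $G$, we compute the stationary distribution of any irreducible chain on $G$ with polynomial mixing time, to inverse-polynomial accuracy, in $\mathrm{SQ}(G)\operatorname{polylog}(n)$ rounds. Here $\mathrm{SQ}(G)$ is the shortcut quality of $G$. A matching lower bound holds on every network, already for ranking from pairwise comparisons with unequal counts.

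We also prove that $\mathrm{SQ}(G)\le \xi^{-1/2}\operatorname{polylog}(n)$. Hence the ASR estimate can be computed in $\xi^{-1/2}\operatorname{polylog}(n)$ rounds, from pairwise or multiway data, whenever the data size and the dynamic range of the estimate are polynomial. Our main tool is a decomposition of any network into a logarithmic number of levels of parallel computers, on which sparsified Gaussian elimination can be run.

## 1. Introduction

Rank aggregation turns the outcomes of comparisons among small sets of items into one score per item. It is used to rate players, products and candidates, often from data that are collected and stored in many places. Two standard methods are rank centrality (Negahban et al., 2017) and Luce spectral ranking (Maystre & Grossglauser, 2015). Both run a random walk that moves from the losers of a comparison to its winner.

Agarwal et al. (2018) showed that a rescaled walk, ASR, gives the same estimate with a better spectral gap. They also observed that ASR is a message passing algorithm, so the data never need to be pooled. This raises the question studied here: *how many rounds of message passing does spectral ranking require?*

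For reversible chains, Chebyshev iteration reduces $\xi^{-1}$ rounds to about $\xi^{-1/2}$ (see, e.g., Scaman et al., 2017). A chain built from noisy comparisons is generally not reversible. Its eigenvalues can be complex, and it can mix much more slowly than the simple random walk on the same graph. This difficulty is the whole problem, since the stationary distribution of a reversible chain can be read off a spanning tree.

The closest earlier results concern symmetric Laplacian systems. Forster et al. (2021) solve them in $n^{o(1)}(\sqrt n+\operatorname{diam}G)$ rounds. For a network known in advance, Anagnostides et al. (2022) obtain $n^{o(1)}\,\mathrm{SQ}(G)$ rounds, and use a theorem of Haeupler et al. (2021) to show that this is almost optimal on every network. Both algorithms represent Schur complements by graph minors, a technique for undirected graphs.

Directed Laplacian systems have nearly linear time sequential solvers (Cohen et al., 2017; 2018). The distributed methods we know of pay polynomially for a mixing time, or else collect the input at one node. For example, PageRank with teleportation probability $\alpha$ takes $O(\alpha^{-1}\log n)$ rounds (Das Sarma et al., 2015). Simulating a parallel algorithm costs about the mixing time of the network per step (Ghaffari et al., 2017; Ghaffari & Li, 2018).

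### 1.1. Our Contributions

All our protocols assume that the network is known in advance.

1. **An Algorithm for Non-Reversible Chains:** We compute the stationary distribution of any irreducible chain on $G$ to accuracy $\varepsilon$ in $\mathrm{SQ}(G)\operatorname{polylog}(nT/\varepsilon)$ rounds, where $T$ is a given bound on its mixing time. The underlying linear solver also improves the $n^{o(1)}$ overhead for symmetric Laplacians to a polylogarithmic one.

2. **Square-Root Acceleration:** The same bound holds with $\xi^{-1/2}$ in place of $\mathrm{SQ}(G)$, for any degree distribution. For ranking, the number of comparisons and the dynamic range of the estimate enter only through logarithms. No statistical model is assumed.

3. **Optimality on Every Comparison Graph:** For pairwise data with unequal counts, computing the ASR estimate to inverse-polynomial accuracy requires $\mathrm{SQ}(G)/\operatorname{polylog}(n)$ rounds on every comparison graph $G$.

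### 1.2. Organization

Section 2 defines the model and Section 3 describes the algorithm. Section 4 relates its cost to the spectral gap and to shortcut quality. Section 5 gives the upper and lower bounds. All proofs are in the supplemental material.

## 2. Problem Setting and Preliminaries

**Comparison data.** Each comparison set $S_a$ is presented $L_a\ge1$ times, and item $i\in S_a$ wins $c_{ia}$ of these comparisons. Let $N=\sum_aL_a|S_a|$ and $d_i=\sum_{a:\,i\in S_a}L_a/|S_a|$. The ASR chain, in the general form of Agarwal et al. (2018, Appendix A), is

$$\hat P_{ij}=\frac1{d_i}\sum_{a:\,i,j\in S_a}\frac{c_{ja}}{|S_a|}.\tag{1}$$

We assume that it is irreducible, with stationary distribution $\hat\pi$. The *ASR estimate* is the probability vector $\hat w$ with $\hat w_i\propto\hat\pi_i/d_i$. Its *dynamic range* is $\max_{i,j}\hat w_i/\hat w_j$.

The *factor graph* joins each set to its items, and the outcomes for a set are stored at that set's node. For pairwise data one can also communicate over the *comparison graph*, where both items of a pair know its outcomes.

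**Message passing.** The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. In each synchronous round, a node may send $O(\log n)$ bits to each neighbor. Local computation and randomness are free. The protocol may depend arbitrarily on $G$. This is the *supported CONGEST* model; in ranking terms, the design is fixed before the outcomes are observed.

A matrix is *on $G$* if its nonzero off-diagonal entries lie on edges of $G$. Each node knows its own row and column of the input and must output its own coordinate of the answer.

**Network parameters.** Let $\xi$ be the second smallest eigenvalue of the normalized Laplacian of $G$.

The *shortcut quality* $\mathrm{SQ}(G)$ (Ghaffari & Haeupler, 2016) is the least $q$ with the following property. For any disjoint connected sets $U_1,U_2,\dots$ there are subgraphs $H_1,H_2,\dots$ and numbers $c+d\le q$ such that each $G[U_j]\cup H_j$ has diameter at most $d$, and each edge lies in at most $c$ of the $H_j$. It is $O(\sqrt n+\operatorname{diam}G)$ on all graphs, and $O(\operatorname{diam}G\cdot\log n)$ on graphs excluding a fixed minor (Ghaffari & Haeupler, 2021).

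We work with a dual parameter, a form of the *moving cuts* of Haeupler et al. (2021). For $x\in\mathbb R_{\ge0}^E$, write $|x|=\sum_ex_e$, and let $d_x$ be the shortest-path metric with edge lengths $1+x_e$.

**Definition 1.** The *delay* $r(G)$ is the least integer $r\ge2$ such that, for all $x\ge0$ and $A,B\subseteq V$ with $d_x(A,B)>r$, there are at most $|x|$ vertex-disjoint paths from $A$ to $B$.

**Matrices.** A square matrix is *$\sigma$-dominant* if its off-diagonal entries are nonpositive, its diagonal entries are at most $1$, and all its row and column sums are at least $\sigma>0$. It need not be symmetric.

## 3. Dissected Spectral Ranking Algorithm

Our algorithm, dissected spectral ranking (DSR), eliminates nodes in stages, as in nested dissection (George, 1973). Eliminating a region couples all the nodes on its boundary, so those nodes must be able to compute together. The following theorem provides an elimination order for which they can.

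**Theorem 1.** *For every connected $G$ there are sets $V=X_0\supseteq X_1\supseteq\dots\supseteq X_k=\emptyset$ with $k=O(\log n)$, and for each $i<k$ a family of subsets of $X_i$, called level-$i$ teams, with these properties.*

1. *Each node belongs to $O(\log n)$ level-$i$ teams.*
2. *For every component $C$ of $G-X_{i+1}$, some level-$i$ team contains all nodes of $X_i$ that lie in $C$ or are adjacent to $C$.*
3. *If a pairing of members is fixed in advance within each level-$i$ team, then all pairs can exchange one message in $r(G)\operatorname{polylog}(n)$ rounds.*

By the third property each team can run a sorting network, and can therefore act as a parallel computer. At level $i$, the teams eliminate the nodes of $X_i\setminus X_{i+1}$ and sparsify the entries this creates. They then hand the remaining entries to nodes of $X_{i+1}$. The result is an approximate factorization, which we use as a preconditioner.

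**Theorem 2.** *Let $M$ be a $\sigma$-dominant matrix on a known network $G$, let $\|b\|_\infty\le1$, and let $\varepsilon\in(0,1/2)$. Given $\sigma$ and $\varepsilon$, the nodes can compute $z$ with $\|z-M^{-1}b\|_2\le\varepsilon$, with probability at least $1-\varepsilon$, in $r(G)\operatorname{polylog}(n/(\sigma\varepsilon))$ rounds.*

For a Markov chain $P$, the matrix $I-P$ need not have nonnegative column sums. We use the rescaling scheme of Ahmadinejad et al. (2019). Put

$$M_\alpha=(1+\alpha)I-P,\qquad R_\alpha=\alpha M_\alpha^{-1},\qquad s_\alpha=\mathbf 1^\top R_\alpha .$$

Then $\operatorname{diag}(s_\alpha)M_\alpha$ has positive row and column sums, and

$$R_{\alpha/2}=\sum_{j\ge1}2^{-j}R_\alpha^{\,j}.\tag{2}$$

So knowing $s_\alpha$ lets us apply $R_\alpha$, which gives $s_{\alpha/2}$. As $\alpha\to0$, the vector $s_\alpha/n$ tends to the stationary distribution.

> **Algorithm 1** DSR
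>
> **Input** chain $P$ on $G$, accuracy $\varepsilon$, mixing time bound $T$
>
> **Initialize** $\alpha\leftarrow1$, and compute $s\approx\sum_{j\ge0}2^{-j-1}\mathbf 1^\top P^j$ by ordinary message passing
>
> **while** $\alpha>\varepsilon/(4T)$ **do**
>
> 1. Evaluate $s'\approx\sum_{j\ge1}2^{-j}\mathbf 1^\top R_\alpha^j$, using Theorem 2 on the transpose of $\operatorname{diag}(s)M_\alpha/(4n)$.
> 2. Set $s\leftarrow s'$ and $\alpha\leftarrow\alpha/2$.
>
> **Output** $s/n$

## 4. Comparison of Delay with the Mixing Time of ASR

Suppose that all set sizes and all $L_a$ are equal, and that the items of each set win equally often. Then (1) is two steps of simple random walk on the factor graph. For pairs it is the lazy random walk on the comparison graph. In both cases its relaxation time is $\Theta(\xi^{-1})$. The delay is at most the square root of this, up to a logarithm.

**Proposition 1.** *For every connected $G$,*

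$$\operatorname{diam}G\;\le\; r(G)\;\le\;\min\big\{\,2\,\mathrm{SQ}(G),\ O(\xi^{-1/2}\log n)\,\big\}.$$

**Example 1.** Let $G$ be the Cartesian product of a cycle of length $\ell$ and a bounded-degree expander. Then $\xi^{-1}=\Theta(\ell^2)$, and collecting the data at one node takes $\Omega(n/\log n)$ rounds. The delay lies between $\lfloor\ell/2\rfloor$ and $O(\ell\log n)$. In particular, the exponent $1/2$ cannot be improved.

**Example 2.** Let $G$ consist of two wheels of equal size joined by an edge. Then $\xi^{-1}=\Omega(n)$. The graph is planar and has constant diameter, so $r(G)=O(\log n)$.

## 5. Round Complexity Bounds

By the mixing time of $P$ we mean the total variation mixing time of $(I+P)/2$, with threshold $1/4$.

**Theorem 3.** *Let $P$ be an irreducible Markov chain on a known network $G$, with stationary distribution $\pi$. Suppose the nodes are given $\varepsilon\in(0,1/2)$ and an integer $T\ge1$ bounding the mixing time. With probability at least $1-\varepsilon$, DSR outputs $\tilde\pi$ with $\|\tilde\pi-\pi\|_1\le\varepsilon$ in $r(G)\operatorname{polylog}(nT/\varepsilon)$ rounds.*

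**Corollary 1.** *Let the known network $G$ be the factor graph or, for pairwise data, the comparison graph. Suppose (1) is irreducible, and the nodes are given $\varepsilon\in(0,1/2)$, a bound $N$ on the data size, and a bound $B$ on the dynamic range of $\hat w$. With probability at least $1-\varepsilon$, every item $i$ can compute $\hat w_i$ within a factor $1\pm\varepsilon$ in*

$$r(G)\operatorname{polylog}(NB/\varepsilon)\;\le\;\min\{\mathrm{SQ}(G),\,\xi^{-1/2}\}\operatorname{polylog}(NB/\varepsilon)$$

*rounds.*

The output approximates the ASR estimate itself, so statistical guarantees for that estimate carry over up to the factor $1\pm\varepsilon$. Our next result shows that no comparison graph admits a substantially faster protocol.

**Theorem 4.** *Let $G$ be any connected comparison graph, used as the known network. Consider pairwise data in which all win counts lie between $1$ and $73n^{12}$ and $\hat w$ has dynamic range at most $2$. Suppose a $t$-round protocol computes all coordinates of $\hat w$ within a factor $1\pm1/(32n^9)$, with probability at least $2/3$, on all such data. Then $t+1\ge\mathrm{SQ}(G)/\operatorname{polylog}(n)$.*

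Combining the bounds gives a purely graph-theoretic inequality.

**Corollary 2.** *Every connected graph satisfies $\mathrm{SQ}(G)\le\xi^{-1/2}\operatorname{polylog}(n)$.*

**Discussion/Comparison.** For polynomial $T$ and $1/\varepsilon$, Theorem 3 gives $(\sqrt n+\operatorname{diam}G)\operatorname{polylog}(n)$ rounds on all networks. On networks excluding a fixed minor it gives $\operatorname{diam}G\cdot\operatorname{polylog}(n)$ rounds. We are not aware of earlier bounds of either kind for non-reversible chains.

A symmetric Laplacian with polynomially bounded integer weights becomes dominant after scaling and adding an inverse-polynomial multiple of the identity. Theorem 2 therefore replaces the factor $n^{o(1)}$ of Anagnostides et al. (2022) by a polylogarithm, in the same model.

Minimum spanning trees can be computed on a known network in $\mathrm{SQ}(G)\operatorname{polylog}(n)$ rounds (Haeupler et al., 2021). By Corollary 2, this is at most about the square root of the mixing-time bound of Ghaffari et al. (2017).

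These comparisons have limits. ASR and the algorithms of Forster et al. and Ghaffari et al. need no advance knowledge of the network, whereas ours does, and we do not count the cost of preparing its routing tables. Our polylogarithmic factors are large, and we make no claim about practical speed. Theorem 4 concerns accurate computation on worst-case pairwise data; it is not a statistical lower bound.

## 6. Conclusion and Future Work

On a known network, shortcut quality determines the round complexity of computing stationary distributions of polynomially mixing chains to inverse-polynomial accuracy, up to polylogarithmic factors. For spectral ranking this reduces the dependence on the spectral gap from $\xi^{-1}$ to at most $\xi^{-1/2}$, without reversibility.

Two questions remain. Can the teams of Theorem 1 be built in a comparable number of rounds when the network is unknown? Can the dependence on $\log T$ be removed?

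## References

Agarwal, A., Patil, P., and Agarwal, S. Accelerated spectral ranking. In *ICML*, 2018.

Ahmadinejad, A., Jambulapati, A., Saberi, A., and Sidford, A. Perron-Frobenius theory in nearly linear time. In *SODA*, 2019.

Alon, N. and Milman, V. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 1985.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. The online set cover problem. In *STOC*, 2003.

Anagnostides, I., Lenzen, C., Haeupler, B., Zuzic, G., and Gouleakis, T. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. In *DISC*, 2022.

Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

Batcher, K. Sorting networks and their applications. In *AFIPS*, 1968.

Chen, D., Meierhans, S., Probst Gutenberg, M., and Saranurak, T. Parallel and distributed expander decomposition: Simple, fast, and near-optimal. In *SODA*, 2025.

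Cohen, M., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., and Vladu, A. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *STOC*, 2017.

Cohen, M., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A., and Sidford, A. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

Das Sarma, A., Molla, A., Pandurangan, G., and Upfal, E. Fast distributed PageRank computation. *Theoretical Computer Science*, 2015.

Forster, S., Goranci, G., Liu, Y., Peng, R., Sun, X., and Ye, M. Minor sparsifiers and the distributed Laplacian paradigm. In *FOCS*, 2021.

George, A. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 1973.

Ghaffari, M. and Haeupler, B. Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut. In *SODA*, 2016.

Ghaffari, M. and Haeupler, B. Low-congestion shortcuts for graphs excluding dense minors. In *PODC*, 2021.

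Ghaffari, M. and Li, J. New distributed algorithms in almost mixing time via transformations from parallel algorithms. In *DISC*, 2018.

Ghaffari, M., Kuhn, F., and Su, H.-H. Distributed MST and routing in almost mixing time. In *PODC*, 2017.

Haeupler, B., Wajc, D., and Zuzic, G. Universally-optimal distributed algorithms for known topologies. In *STOC*, 2021.

Haeupler, B., Räcke, H., and Ghaffari, M. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In *STOC*, 2022.

Jambulapati, A., Sachdeva, S., Sidford, A., Tian, K., and Zhao, Y. Eulerian graph sparsification by effective resistance decomposition. In *SODA*, 2025.

Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

Leighton, T., Maggs, B., and Rao, S. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

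Linial, N. and Saks, M. Low diameter graph decompositions. *Combinatorica*, 1993.

Maystre, L. and Grossglauser, M. Fast and accurate inference of Plackett-Luce models. In *NIPS*, 2015.

Mihail, M. Conductance and convergence of Markov chains. In *FOCS*, 1989.

Negahban, S., Oh, S., and Shah, D. Rank centrality: Ranking from pairwise comparisons. *Operations Research*, 2017.

Peng, R. and Song, Z. Sparsified block elimination for directed Laplacians. In *STOC*, 2022.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017.

---

# Supplemental Material

## A. Proof of Theorem 1

Write $r=r(G)$. In this section $\tilde O$ hides powers of $\log n$. We use two standard facts.

**Fact 1** (Linial & Saks, 1993; Bartal, 1996). *There are integers $\beta,J=O(\log n)$ such that, for every $n$-point metric and $\rho>0$, there are $J$ partitions into clusters of diameter at most $\beta\rho$ for which every ball of radius $3\rho$ lies inside a cluster of some partition.*

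**Fact 2** (Leighton et al., 1994). *Packets following fixed simple paths with at most $d$ edges, with at most $c$ paths through any edge, can be scheduled in $O(c+d)$ rounds.*

We call $c$ the congestion of the paths. Fix

$$\rho_1=\beta r,\qquad h=\beta\rho_1,\qquad k=\lceil\log_2n\rceil+2,\qquad\lambda=8k(J+2)\ln n .$$

### A.1. Separators

**Lemma 1.** *Let $x\ge0$ and $\rho\ge r$, and take the partitions of Fact 1 for $d_x$ and $\rho$. There is a set $Z=Z^0\cup\dots\cup Z^J$ such that:*

*(a) Every component of $G-Z$, together with its neighbors, lies in one cluster.*

*(b) $Z^0$ consists of the ends of the edges $uv$ with $d_x(u,v)>\rho$. For each $j\ge1$ there are vertex-disjoint paths, one through each node of $Z^j$, each with its ends at distance more than $\rho$.*

*(c) $|Z|\le(J+2)|x|$.*

*Proof.* Let $A_j$ be the set of nodes whose $3\rho$-ball lies inside a cluster of partition $j$, and let $B_j=\{v:d_x(v,A_j)>\rho\}$. Let $Z^j$ be a smallest set of nodes meeting all $A_j$–$B_j$ paths. Menger's theorem gives (b), and Definition 1 gives $|Z^j|\le|x|$. An edge contributing to $Z^0$ has $x_e>1$, so $|Z^0|\le2|x|$. This proves (c).

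Let $C$ be a component of $G-Z$. Pick $v\in C$ and $j$ with $v\in A_j$, and let $K$ be the cluster of $v$ in partition $j$. The set $C$ avoids $B_j$, so each of its nodes is within $\rho$ of $A_j$. Also, every edge touching $C$ has its ends within $\rho$ of each other.

Suppose $u\in C$ is within $\rho$ of $a\in A_j\cap K$, and a neighbor $u'\in C$ is within $\rho$ of $a'\in A_j$. Then $d_x(a,a')\le3\rho$, so $a'\in K$. By induction from $v$, all of $C$ is within $\rho$ of $A_j\cap K$. Hence $C$ and its neighbors lie in $K$. ∎

### A.2. Routing

The exponential demands and the potential below are adapted from Haeupler et al. (2022). Define

$$F_v(x)=\sum_ue^{-d_x(v,u)/h}\in[1,n],\qquad p^x_v(u)=\frac{e^{-d_x(v,u)/h}}{F_v(x)} .$$

For $a\in\mathbb R_{\ge0}^V$, write $|a|=\sum_va(v)$. Say that $x$ *serves* $a$ if one can simultaneously send $a(v)p_v^x(u)$ units of flow from every $v$ to every $u$, along $d_x$-shortest paths, with load at most $\lambda h$ on each edge.

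**Lemma 2.** *For all $a\ge0$ and $x^\circ\ge0$ there is $x\ge x^\circ$ that serves $a$ and satisfies*

$$\lambda(|x|-|x^\circ|)\le\sum_va(v)\big(\ln F_v(x^\circ)-\ln F_v(x)\big).$$

*Proof.* Let $x$ maximize $-\sum_va(v)\ln F_v(x)-\lambda|x|$ over $x\ge x^\circ$. A maximizer exists because the first term is bounded and continuous. Comparing with $x^\circ$ gives the inequality.

For $z\in\mathbb R^E_{\ge0}$, let $z(v,u)$ be the least $z$-length of a $d_x$-shortest path from $v$ to $u$. This is the one-sided derivative of $d_x(v,u)$ in direction $z$. Optimality of $x$ therefore gives

$$\sum_{v,u}a(v)\,p^x_v(u)\,z(v,u)\le\lambda h\,|z|\qquad\text{for all }z\ge0 .$$

By linear programming duality, this is the condition for the required flow to exist. ∎

**Lemma 3.** *Let $x$ serve $a$, and let $\kappa\ge1$. Consider a list of independent random pairs of nodes, each pair always within $d_x$-distance $3h$. Suppose each node $v$ occurs at most $\kappa a(v)$ times in expectation. Then for some outcome the pairs can be joined by paths with $O(h\log n)$ edges and congestion $O(\kappa\lambda h)$.*

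*Proof.* For a pair $(u,v)$, draw a relay $t$ from $p_u^x$ conditioned on $d_x(u,t)\le h\ln(2n)$. This event has probability at least $1/2$. So the law of $t$ is at most $2p_u^x\le2e^6p^x_v$ pointwise.

Join $u$ and $v$ to $t$ by random paths drawn from the serving flow. These are shortest paths, and edge lengths are at least $1$, so they have $O(h\log n)$ edges. The expected load on an edge is at most $2e^6\kappa\lambda h$. Different pairs contribute independently, and each contributes at most $2$. A Chernoff bound and a union bound over edges finish the proof. ∎

The next lemma is a version of the duality of Haeupler et al. (2021).

**Lemma 4.** *The two ends of each path in a vertex-disjoint family can be joined by new paths whose lengths and congestion are $\tilde O(r)$.*

*Proof.* Suppose there are $t$ paths, and let $a$ count their ends. Lemma 2 with $x^\circ=0$ gives $x$ serving $a$ with $|x|\le2t\ln n/\lambda$. Lemma 1 with $\rho=r$ gives $|Z|\le t/2$. So at least half of the paths avoid $Z$, and the ends of each of these are within distance $\rho_1\le h$. Route them by Lemma 3, and repeat on the remaining paths. There are $O(\log n)$ repetitions. ∎

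### A.3. Constructing the levels

The teams at level $i$ must accommodate the separators of all later levels, which in turn depend on level $i$. We resolve this circularity with fractional separators, grown by the doubling rule of online set cover (Alon et al., 2003).

Start with $y_i\equiv2^{-i}$ on $V$ for $0\le i\le k$, and $x_i=0$ for $0\le i<k$. Throughout, let $a_i=\sum_{j\ge i}y_j$. Repeat the following two steps.

1. Raise each $x_i$ by Lemma 2 so that it serves the current $a_i$.
2. Look for $i<k$ and a path $v_0,\dots,v_t$ with $d_{x_i}(v_0,v_t)>\rho_1$ and $\sum_{l<t}y_{i+1}(v_l)<1$. If there is one, double $y_{i+1}$ on $v_0,\dots,v_{t-1}$. Otherwise stop.

**Lemma 5.** *The process stops, and $|y_j|\le2^{1-j}n$ holds for all $j$ throughout.*

*Proof.* Assume the bounds hold just before a doubling of $y_{i+1}$. The weights $a_i$ only increase, and each $\ln F_v(x_i)$ only decreases within $[0,\ln n]$. Summing Lemma 2 over time gives

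$$\lambda|x_i|\le|a_i|\ln n\le2^{2-i}n\ln n.$$

Apply Lemma 1 to the current $x_i$ with $\rho=r$. The resulting set satisfies $|Z|\le2^{-i-1}n/k$.

Distances only grow. So every path used so far to double $y_{i+1}$, including the present one, has its ends more than $\rho_1=\beta r$ apart. By Lemma 1(a), its nodes $v_0,\dots,v_{t-1}$ meet $Z$.

A node is doubled only while its weight is below $1$, hence at most $i+1\le k$ times. There have therefore been at most $k|Z|\le2^{-i-1}n$ doublings of $y_{i+1}$, and each added less than $1$ to $|y_{i+1}|$. Thus $|y_{i+1}|\le2^{-i}n$. The bound on the number of doublings also proves termination. ∎

*Proof of Theorem 1.* For each $i<k$, apply Lemma 1 to the final $x_i$ with $\rho=\rho_1$, and call the resulting set $Z_{i+1}$. The clusters have $d_{x_i}$-diameter at most $h$. Put $Z_0=V$ and $X_i=\bigcup_{j\ge i}Z_j$. The level-$i$ teams are the intersections of these clusters with $X_i$.

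Property 1 is immediate. Property 2 follows from Lemma 1(a), since $Z_{i+1}\subseteq X_{i+1}$.

Every $v\in Z_j$ lies on a path $\Gamma_v$ of $y_j$-weight at least $1$. For $j=0$, take $v$ alone. For $j\ge1$, take $v$ alone if it is an end of an edge in Lemma 1(b), and take its Menger path otherwise. In both cases the stopping condition gives the weight bound. These paths form at most $(k+1)(J+1)$ vertex-disjoint families. Since $|y_k|<1$, we get $X_k=Z_k=\emptyset$.

Now fix $i<k$ and $v\in X_i$, and choose $j\ge i$ with $v\in Z_j$. We claim that *the nodes of $\Gamma_v$ within $d_{x_i}$-distance $\rho_1$ of $v$ have $a_i$-weight at least $1$.*

If all of $\Gamma_v$ is that close, the claim follows from $a_i\ge y_j$. Otherwise, follow $\Gamma_v$ from $v$ to the first node that is farther away. By the stopping condition, the preceding nodes have $y_{i+1}$-weight at least $1$, and $a_i\ge y_{i+1}$. This proves the claim.

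Hence $v$ can choose a random *host* among these nodes, choosing each $u$ with probability at most $a_i(u)$.

Given the pairings in Property 3, choose hosts independently for both members of every pair. The two hosts of a pair are within distance $h+2\rho_1\le3h$. A node $u$ is chosen at most $J(k+1)(J+1)\,a_i(u)$ times in expectation. By Lemma 3, for some choice of hosts, the two hosts of every pair can be joined with length and congestion $\tilde O(r)$.

Each member and its host are the ends of a subpath of $\Gamma_v$. These subpaths form at most $J(k+1)(J+1)$ vertex-disjoint families. So Lemma 4 joins members to their hosts with length and congestion $\tilde O(r)$. Concatenate the paths, erase loops, and apply Fact 2. ∎

## B. Proof of Theorem 2

Let $\Lambda=n/(\sigma\varepsilon)$. In this section $\tilde O$ hides powers of $\log\Lambda$. "With high probability" means with failure probability at most $\Lambda^{-c}$, for a constant $c$ as large as we wish. There are $\Lambda^{O(1)}$ randomized steps, so a union bound covers all of them.

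### B.1. Two reductions

**Teams are parallel computers.** Sorting (Batcher, 1968) and prefix sums on $t$ processors use $O(\log^2t)$ fixed pairings. This remains true when each processor holds $\tilde O(1)$ records. One step of a parallel random access machine can be simulated by a constant number of sorts and prefix operations. By Theorem 1, all teams of a level can thus simultaneously run algorithms of depth $\tilde O(1)$ and work $\tilde O(\text{team size})$ in $\tilde O(r(G))$ rounds.

**We may assume that each node holds at most two off-diagonal entries.** Form $G'$ by replacing each edge $uv$ with two new nodes $(u,v)$ and $(v,u)$, each adjacent to $u$ and $v$. The network $G$ simulates $G'$ with constant overhead.

Put $\sigma'=\varepsilon\sigma^2/(2n^2)$. Define $M'$ on $G'$ by keeping the diagonal of $M$ and setting, for $e=(u,v)$,

$$M'_{ue}=M'_{ev}=M_{uv},\qquad M'_{ee}=|M_{uv}|+\sigma' .$$

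Node $e$ holds these entries. The matrix $M'$ is $\sigma'$-dominant. Its Schur complement onto $V$ is $\sigma$-dominant and differs from $M$ by at most $\sigma'$ per entry. So solving with $M'$, with $b$ padded by zeros, changes the answer on $V$ by at most $n^{3/2}\sigma'/\sigma^2\le\varepsilon/2$.

We also have $r(G')\le4r(G)+8$. Given $x'$ on $G'$, let $x_e$ be its sum over the four edges replacing $e$. Then $|x|=|x'|$, and $d_{x'}\le2d_x$ on $V$. Consider vertex-disjoint paths between two sets at $d_{x'}$-distance more than $2r(G)+4$. At most $|x'|$ of them contain an edge with $x'>1$. Trim the others so that they end in $V$. They become disjoint paths of $G$ between sets at $d_x$-distance more than $r(G)$, so there are at most $|x'|$ of these too. The total is at most $2|x'|$. Applying this to $x'/2$, and using $d_{x'/2}\ge d_{x'}/2$, proves the claim.

From now on we rename $G',M',\sigma'$ as $G,M,\sigma$. We also round all entries upward to multiples of a power of two of size $\Lambda^{-O(1)}$. This preserves dominance and changes the solution negligibly.

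### B.2. Approximation and Schur complements

Write $M(x)=x^\top Mx$. For a nonnegative matrix $W$, write $\mathcal E_W(x)=\frac12\sum_{u,v}W_{uv}(x_u-x_v)^2$. If $M$ is $\sigma$-dominant with off-diagonal part $-W$, then

$$M(x)\ge\mathcal E_W(x)+\sigma\|x\|_2^2\qquad\text{and}\qquad\|M\|_2\le2.\tag{3}$$

Let $\mathrm{Sc}(M,U)$ denote the Schur complement onto $U$. Taking Schur complements preserves dominance and does not decrease the remaining row and column sums.

Following Cohen et al. (2017), write $\tilde M\approx_\eta M$ if

$$|x^\top(\tilde M-M)y|\le\eta\sqrt{M(x)M(y)}\qquad\text{for all }x,y.$$

A sequence of $t$ such approximations has total error at most $(1+\eta)^t-1$, which is at most $2t\eta$ when $t\eta\le1$.

**Lemma 6.** *If $M$ is dominant and $\tilde M\approx_\eta M$ with $\eta\le1/10$, then $\mathrm{Sc}(\tilde M,U)\approx_{2\eta}\mathrm{Sc}(M,U)$.*

*Proof.* Call the two complements $\tilde S$ and $S$. Given $x,y$ on $U$, extend them to $\hat x,\tilde y$ so that $M^\top\hat x$ and $\tilde M\tilde y$ vanish outside $U$. Then

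$$x^\top(\tilde S-S)y=\hat x^\top(\tilde M-M)\tilde y,\qquad M(\hat x)=S(x),\qquad\tilde M(\tilde y)=\tilde S(y).$$

Hence $|x^\top(\tilde S-S)y|\le\eta\sqrt{S(x)\tilde S(y)/(1-\eta)}$. Taking $x=y$ gives $\tilde S(y)\le2S(y)$. Substituting this back proves the lemma. ∎

The norm in the next lemma is an idea of Cohen et al. (2018).

**Lemma 7.** *Let $V=V_0\supseteq\dots\supseteq V_K=\emptyset$ and $\eta_0=K^{-3/2}/10$. Let $M_0=M$, and for $1\le j<K$ let $M_j\approx_{\eta_0}\mathrm{Sc}(M_{j-1},V_j)$ be dominant. Define*

$$\Delta_j=M_j-\mathrm{Sc}(M_{j-1},V_j),\qquad\tilde M=M+\sum_j\Delta_j,$$

*padding with zeros. Then $\|I-\tilde M^{-1}M\|\le1/4$ for a norm satisfying $\sigma\|z\|_2^2\le\|z\|^2\le2K\|z\|_2^2$.*

*Proof.* Let $S_j=\mathrm{Sc}(M,V_j)$ and $\|z\|^2=\sum_{j<K}S_j(z|_{V_j})$. The comparison with the Euclidean norm follows from (3).

Apply Lemma 6 to consecutive terms of the sequence $\mathrm{Sc}(M_l,V_j)$, $l=0,\dots,j-1$. This gives $\mathrm{Sc}(M_{j-1},V_j)\approx_{4K\eta_0}S_j$, so $|x^\top\Delta_jy|\le2\eta_0\sqrt{S_j(x)S_j(y)}$. For $\Delta=\sum_j\Delta_j$, Cauchy–Schwarz gives

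$$|x^\top\Delta y|\le2\eta_0\|x\|\|y\|.$$

Let $z=M^{-1}\Delta y$ and fix $j$. Let $\hat z$ agree with $z$ on $V_j$ and satisfy $M^\top\hat z=0$ outside $V_j$. For $l\le j$ we have $S_l(\hat z)=M(\hat z)=S_j(z)$. For $l>j$ we have $S_l(\hat z)=S_l(z)$. Thus $\|\hat z\|^2\le K\|z\|^2$, and

$$S_j(z)=\hat z^\top Mz=\hat z^\top\Delta y\le2\eta_0\sqrt K\,\|z\|\|y\| .$$

Summing over $j$ gives $\|M^{-1}\Delta\|\le1/5$. The lemma follows from $I-\tilde M^{-1}M=(I+M^{-1}\Delta)^{-1}M^{-1}\Delta$. ∎

### B.3. Sparsification without new entries

Our sparsifier must not create entries, since a new entry could couple nodes that share no team. We combine the expander sampling of Cohen et al. (2017) with a repair of degrees by electrical flow, as in Jambulapati et al. (2025).

**Fact 3** (Chen et al., 2025). *Given an $m$-edge graph and $\phi\in(0,1)$, a randomized parallel algorithm partitions the nodes into sets that induce subgraphs of conductance at least $\phi$, with at most $\phi m\operatorname{polylog}(m)$ edges between sets. Its work is $m\operatorname{poly}(\phi^{-1},\log m)$ and its depth is $\operatorname{poly}(\phi^{-1},\log m)$.*

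We need this with high probability in $\Lambda$, even for small graphs. To get it, count the crossing edges, test the spectral gap of each part by power iteration from $O(\log\Lambda)$ random starts, and repeat on failure.

**Lemma 8.** *Let $\eta^{-1}=\tilde O(1)$ and $\tau=\Lambda^{-O(1)}$. Let $W$ be a $p\times p$ matrix with entries in $[0,1]$, where $p\le n$. Suppose $W$ is given by its nonzero entries, or as $fg^\top$ with $f,g\in[0,1]^p$. In depth $\tilde O(1)$ and work nearly linear in this description, one can compute $\tilde W\ge0$ such that, with high probability:*

*(a) $\tilde W$ has $\tilde O(p)$ nonzero entries, all in the support of $W$.*

*(b) The row and column sums of $\tilde W$ are at most those of $W$.*

*(c) $|x^\top(\tilde W-W)y|\le\eta\sqrt{\mathcal E_W(x)\mathcal E_W(y)}+\tau\|x\|_2\|y\|_2$ for all $x,y$.*

*Proof.* Delete the entries of $W$, or the coordinates of $f$ and $g$, that are below $\tau/(2n)$. This uses at most half of the additive error in (c). View $W$ as a weighted bipartite graph between rows and columns.

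*Decomposition.* If $W$ is given by its entries, group them by size within factors of two. In each group, apply Fact 3 with $\phi$ small enough that at most half the edges cross, and repeat on the crossing edges. By Cheeger's inequality, this splits $W$ into pieces with normalized spectral gap at least $\gamma$, where $\gamma^{-1}=\tilde O(1)$. Each index lies in $\tilde O(1)$ pieces.

A matrix $fg^\top$ is already one piece, of gap at least $1$, and we never write it out. By Cauchy–Schwarz it suffices to treat one piece, which we again call $W$. Let it have $q$ nodes, weighted degrees $\deg(u)$, and degree matrix $D$.

*Sampling.* Fix a small $\delta$, chosen below. Draw $t=\Theta(q\delta^{-2}\log\Lambda)$ edges independently, each by choosing a uniform node and then an incident edge with probability proportional to its weight. Give a drawn edge $uv$ the weight

$$\frac{q}{t\,\big(1/\deg(u)+1/\deg(v)\big)},$$

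and let $W_1$ be the sum of the draws. Then $\mathbb EW_1=W$.

After normalizing by $D^{-1/2}$ on both sides, the Laplacian of each draw has norm $q/t$, and the Laplacian of $W$ has norm at most $2$. By the matrix Bernstein inequality, with high probability the normalized Laplacians of $W_1$ and $W$ differ by at most $\delta$ in norm. So $W_1$ has degrees $\deg_1(u)\in(1\pm\delta)\deg(u)$ and gap at least $\gamma/2$. Also, $W_1-W$ has normalized norm at most $2\delta$.

*Repair.* Let $L_1$, $D_1$ and $Q$ be the Laplacian, degree matrix and lazy walk of $W_1$. Put $e_u=\deg(u)-\deg_1(u)$ on rows and $e_v=\deg_1(v)-\deg(v)$ on columns. The entries of $e$ sum to zero, so

$$\varphi=\frac12\sum_{j\ge0}Q^jD_1^{-1}e$$

solves $L_1\varphi=e$. The $j$th term has sup norm at most $2\delta\min\{1,\Lambda^{O(1)}e^{-j\gamma/4}\}$. Hence $\|\varphi\|_\infty=O(\delta\gamma^{-1}\log\Lambda)$.

Define $W_2(u,v)=W_1(u,v)(1+\varphi_u-\varphi_v)$. For small $\delta$ this is nonnegative. It has exactly the row and column sums of $W$, and $W_2-W$ has normalized norm $O(\delta\gamma^{-1}\log\Lambda)$.

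We may therefore subtract constants from $x$ and $y$ in $x^\top(W_2-W)y$. Regard each of $x$ and $y$ as a function on both sides of the bipartite graph, and apply the Poincaré inequality of the piece. This gives

$$|x^\top(W_2-W)y|\le O(\delta\gamma^{-2}\log\Lambda)\sqrt{\mathcal E_W(x)\mathcal E_W(y)} .$$

Take $\delta$ to be a small constant times $\eta\gamma^2/\log\Lambda$.

Finally, $\tilde O(1)$ terms of the series and $\tilde O(1)$ bits determine $W_2$ to any accuracy $\Lambda^{-O(1)}$. Let $\tilde W$ be a nonnegative entrywise lower approximation of that accuracy. Apart from Fact 3, the algorithm uses only sorting, prefix sums, sampling and $\tilde O(1)$ sparse matrix–vector products. ∎

### B.4. Elimination

At the start of level $i$ we maintain a $\sigma$-dominant matrix indexed by $X_i$. Each node holds its diagonal entry. Off-diagonal entries may be split into summands, subject to two invariants.

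* **(I1)** Each summand in position $(u,v)$ is held by $u$ or $v$, and each node holds $\tilde O(1)$ summands.
* **(I2)** If position $(u,v)$ is nonzero, then $G$ has a $u$–$v$ path whose interior avoids $X_i$.

Both hold for $i=0$ by Section B.1.

Assign each component $C$ of $G-X_{i+1}$ to a team given by Property 2. For a team, let $F$ be the union of the sets $C\cap X_i$ assigned to it. By (I2), every entry in a row or column of $F$ has both indices in the team, and no entry joins the sets $F$ of two different teams.

The holders pass the absolute values of these off-diagonal entries to the team. We call them, together with the entries the team creates later, its *pile*. By (I1), the pile initially has size $\tilde O(\text{team size})$. All teams work in lockstep, so we describe each step as an operation on the global matrix.

**Choosing a block.** Mark each remaining node of each $F$ with probability $1/4$. Let $Y$ consist of the marked $u$ for which $\sum_{v\ne u\text{ marked}}|M_{uv}|\le M_{uu}/2$. By Markov's inequality, each node enters $Y$ with probability at least $1/8$. So $O(\log n)$ blocks exhaust the level with high probability, and there are $K=O(\log^2\Lambda)$ blocks over all levels.

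**Eliminating a block.** Let $U$ be the set of remaining indices outside $Y$. Write the current matrix, in the order $(Y,U)$, as

$$M=\begin{pmatrix}D-A&-B\\-C&H\end{pmatrix},$$

where $D$ is diagonal, $A,B,C\ge0$, and $\|D^{-1}A\|_\infty\le1/2$. The teams store the rows and columns of $Y$ for later use.

We use the partial elimination of Kyng et al. (2016) and Peng & Song (2022). Consider

$$M^\sharp=\frac12\begin{pmatrix}D&-A&-B\\-A&D&-B\\-C&-C&2H\end{pmatrix},\qquad M^+=\frac12\begin{pmatrix}D-AD^{-1}A&-B-AD^{-1}B\\-C-CD^{-1}A&2H-CD^{-1}B\end{pmatrix}.$$

The matrix $M^\sharp$ is dominant, and eliminating its first block gives $M^+$. By the symmetry between the two copies of $Y$,

$$\mathrm{Sc}(M^+,U)=\mathrm{Sc}(M^\sharp,U)=\mathrm{Sc}(M,U).$$

The matrix $M^+$ has the same form as $M$, with $D^+=D/2$ and $A^+=AD^{-1}A/2$; we allow $A^+$ to have diagonal entries. Thus $\|(D^+)^{-1}A^+\|_\infty\le\|D^{-1}A\|_\infty^2$. Row and column sums do not decrease on $U$, and fall by at most a factor of two on $Y$.

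The new terms form one nonnegative rank-one matrix for each $z\in Y$, namely column $z$ of $\binom AC$ times row $z$ of $(A\ \,B)$, divided by $2D_{zz}$. Their descriptions have total size linear in the piles. Apply Lemma 8 to each of them, restricted to its support, and then to each resulting pile. In both cases treat the four blocks of the partition $(Y,U)$ separately. By Lemma 8(b), this preserves dominance and the bound on $\|(D^+)^{-1}A^+\|_\infty$.

After $O(\log\log(1/\tau))$ repetitions, $\|D^{-1}A\|_\infty\le\tau$. Delete $A$ and eliminate $Y$, whose block is now diagonal. This again adds rank-one terms, which we sparsify in the same way. The result is $\sigma$-dominant on $U$.

**Handing over.** Once $F$ is exhausted, the pile is indexed by team members in $X_{i+1}$. Its diagonal terms are passed to those members. Then repeat the following $O(\log n)$ times.

Sparsify the pile so that it has at most $\kappa p$ entries on its $p$ remaining indices, where $\kappa=\tilde O(1)$. Every index with at most $4\kappa$ entries in its row and column takes those entries and leaves. At least half of the indices leave each time.

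A node receives at most $4\kappa$ entries from each of its $O(\log n)$ teams at each level. The value of $\kappa$ does not depend on the level, so (I1) is maintained.

New entries arise only by joining entries at nodes of $F$, and sparsification creates none. So every new entry corresponds to a walk in $G$ whose interior avoids $X_{i+1}$. This maintains (I2).

**Error.** The matrices sparsified in one simultaneous operation are nonnegative. Off the diagonal, their sum is at most the absolute value of the current global matrix. That matrix is always $\Omega(\sigma/\log(1/\tau))$-dominant. By Lemma 8(c), Cauchy–Schwarz and (3), the operation is a $2\eta$-approximation once $\tau=\Lambda^{-O(1)}$ is small enough. The same is true of deleting $A$.

Counting the handover with the last block of its level, each block involves $O(\log\Lambda)$ such operations. All other operations preserve the Schur complement onto $U$ exactly. By Lemma 6, taking $\eta$ to be a small constant times $\eta_0/\log\Lambda$ ensures that the successive matrices satisfy

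$$M_j\approx_{\eta_0}\mathrm{Sc}(M_{j-1},V_j),$$

where $V_j$ is the set of indices left after $j$ blocks.

Each team uses depth $\tilde O(1)$ and work $\tilde O(\text{team size})$. The whole elimination therefore takes $\tilde O(r(G))$ rounds.

### B.5. Solving the system

Let $\tilde M$ be as in Lemma 7. By induction,

$$\mathrm{Sc}(\tilde M,V_j)=M_j+\sum_{l>j}\Delta_l .$$

On the rows and columns of $V_j\setminus V_{j+1}$ this agrees with $M_j$. So the stored rows and columns form an exact block factorization of $\tilde M$.

The teams apply $\tilde M^{-1}$ by forward and backward substitution, one level at a time. In the forward pass, each node adds up the contributions of its $O(\log n)$ teams. Each pivot block $D-A$ is inverted by its Neumann series, which converges at rate $1/2$.

The substitution is a composition of $O(K)$ linear maps of norm $\Lambda^{O(1)}$. Hence $\tilde O(1)$ series terms and $\tilde O(1)$-bit numbers make its total error smaller than any prescribed $\Lambda^{-O(1)}$. One application takes $\tilde O(r(G))$ rounds.

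Now iterate $z\leftarrow z+\tilde M^{-1}(b-Mz)$ from $z=0$. Computing the residual needs only messages between neighbors. By Lemma 7, each iteration divides the error by at least four, up to the rounding error above. So $O(\log\Lambda)$ iterations give the required accuracy. ∎

## C. Proof of Proposition 1

**Diameter.** Take $x=0$ in Definition 1. Since $G$ is connected, no two nodes are at distance more than $r(G)$.

**Shortcut quality.** Let $q=\mathrm{SQ}(G)$. Suppose $t\ge1$ vertex-disjoint paths join two sets at $d_x$-distance more than $2q$. Using shortcuts, join the ends of each by a path of at most $q$ edges, with total congestion at most $q$. Adding the lengths of the new paths gives $2qt<qt+q|x|$. So $t\le|x|$, and $r(G)\le2q$.

**Spectral gap.** We adapt the concentration argument of Alon & Milman (1985) to the perturbed metric. Let

$$\Delta=\lceil4/\sqrt\xi\rceil\ge3,\qquad j=\lceil\log_2(4|E|)\rceil,$$

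and let the volume of a set be the sum of its degrees.

Let $f$ be $1$-Lipschitz for $d_x$, with volume median $m_f$, and put $\nu(\theta)=\operatorname{vol}\{f>\theta\}$. For $\theta\ge m_f$, define $g=\min\{1,(f-\theta)_+/\Delta\}$. The support of $g$ has at most half the total volume, so the Poincaré inequality gives

$$\sum_{uv\in E}(g_u-g_v)^2\ge\frac\xi2\,\nu(\theta+\Delta).$$

At most $\nu(\theta)$ edges contribute to the left side. An edge with $x_e\le1$ contributes at most $4/\Delta^2$. An edge with $x_e>1$ contributes at most $|g_u-g_v|\le2x_e/\Delta$. Since $\xi\Delta^2\ge16$,

$$\nu(\theta+\Delta)\le\frac{\nu(\theta)}2+\frac{\Delta|x|}4 .$$

Iterating $j$ times, and applying the same argument to $-f$, gives

$$\operatorname{vol}\{f>m_f+j\Delta\},\ \ \operatorname{vol}\{f<m_f-j\Delta\}\ \le\ \frac12+\frac{\Delta|x|}2 .\tag{4}$$

Now suppose $d_x(A,B)>(2j+4)\Delta$, and let there be $t\ge1$ vertex-disjoint $A$–$B$ paths. Take $f=d_x(A,\cdot)$. If $m_f>(j+2)\Delta$, the $2\Delta$-neighborhood of $A$ lies in the second set of (4). Otherwise the $2\Delta$-neighborhood of $B$ lies in the first.

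At most $|x|/\Delta$ of the paths carry total $x$-weight more than $\Delta$. Each other path has more than $\Delta$ edges, and has at least $\Delta$ nodes in each of the two neighborhoods. Therefore

$$\Big(t-\frac{|x|}\Delta\Big)\Delta\le\frac12+\frac{\Delta|x|}2 .$$

Since $\Delta\ge3$ and $t\ge1$, this implies $\frac56t\le t-\frac16\le\frac56|x|$. Hence $r(G)\le(2j+4)\Delta=O(\xi^{-1/2}\log n)$. ∎

## D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For $0<\alpha\le1$, the matrix $R_\alpha$ is stochastic, with diagonal entries at least $\alpha/2$. So $\alpha/2\le s_\alpha(v)\le n$. Also $s_\alpha M_\alpha=\alpha\mathbf 1^\top$.

We maintain $\|s-s_\alpha\|_1\le\alpha/8$. For $\alpha=1$, it suffices to take $O(\log n)$ terms of the initial series in Algorithm 1.

Given such an $s$, we have $\alpha/4\le s(v)\le2n$ and $sM_\alpha\ge(\alpha/2)\mathbf 1^\top$. The row sums of $\operatorname{diag}(s)M_\alpha$ are $\alpha s(v)$. Hence $\operatorname{diag}(s)M_\alpha/(4n)$ and its transpose are $\alpha^2/(16n)$-dominant matrices on $G$.

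By Theorem 2, we can multiply a row vector of $\ell_1$ norm $O(n)$ by $R_\alpha$ in $r(G)\operatorname{polylog}(nT/\varepsilon)$ rounds, with error and failure probability at most any fixed power of $\varepsilon/(nT)$.

Identity (2) follows from $M_{\alpha/2}=M_\alpha(I-R_\alpha/2)$. Since $R_\alpha$ is stochastic, the $\ell_1$ errors of successive multiplications only add. So $O(\log(n/\alpha))$ terms of (2) give $s_{\alpha/2}$ within $\alpha/16$, which maintains the invariant. In total there are $O(\log^2(nT/\varepsilon))$ calls to Theorem 2.

For the final error, let $\bar P=(I+P)/2$. Then

$$R_\alpha=\sum_{t\ge0}\frac\alpha2\Big(1+\frac\alpha2\Big)^{-t-1}\bar P^{\,t}.$$

Every row of $\bar P^t$ is within $2\cdot2^{-\lfloor t/T\rfloor}$ of $\pi$ in $\ell_1$. Hence $\|s_\alpha/n-\pi\|_1\le2\alpha T$. At termination $\alpha\le\varepsilon/(4T)$, so $\|s/n-\pi\|_1\le\varepsilon$. ∎

*Proof of Corollary 1.* On the factor graph, let the chain move from item $i$ to a set $a\ni i$ with probability $L_a/(|S_a|d_i)$, and from set $a$ to item $j$ with probability $c_{ja}/L_a$. This chain is irreducible, and two of its steps give (1). So its stationary mass at item $i$ is $\hat\pi_i/2$. On the comparison graph, use $\hat P$ itself.

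In either case $n=O(N)$, and all stationary probabilities and all positive transition probabilities are at least $(NB)^{-O(1)}$. The conductance $\Phi$ is therefore at least $(NB)^{-O(1)}$.

A lazy chain, reversible or not, has mixing time $O(\Phi^{-2}\log(1/\pi_{\min}))$ (Mihail, 1989). So we may take $T=(NB)^{O(1)}$.

Theorem 3 with accuracy $\varepsilon(NB)^{-O(1)}$ gives every $\hat\pi_i$ within a factor $1\pm\varepsilon/4$. Divide by $d_i$, and normalize by summing over a breadth-first tree. This tree has depth at most $\operatorname{diam}G\le r(G)$. Proposition 1 gives the second form of the bound. ∎

## E. Proofs of Theorem 4 and Corollary 2

We reduce from connectivity verification, as Anagnostides et al. (2022) do for Laplacian systems.

**Fact 4** (Haeupler et al., 2021). *Let $G$ be any connected known network. Suppose each node is told which of its edges belong to a subgraph $H$. Any protocol that decides, with probability at least $2/3$, whether $H$ is connected and spanning takes at least $\mathrm{SQ}(G)/\operatorname{polylog}(n)$ rounds in the worst case.*

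*Proof of Theorem 4.* Let $c(u,v)$ be the number of times $v$ beats $u$. For pairwise data, (1) says that $\hat w$ solves

$$\hat w_u\sum_vc(u,v)=\sum_v\hat w_v\,c(v,u)\qquad\text{for all }u.\tag{5}$$

Fix a spanning tree of $G$ with root $o$, and let $n_u$ be the size of the subtree at $u$. Put $K=8n^6$. Given $H$, set for each edge $uv$, in both directions,

$$c(u,v)=K^2\,\mathbf 1[uv\in H]+K+n_u\,\mathbf 1[v\text{ is the parent of }u].$$

Both ends of the edge can compute these counts, and they lie between $1$ and $73n^{12}$.

Let $L_H$ and $L_G$ be the combinatorial Laplacians on $V$. Equation (5) becomes

$$(K^2L_H+KL_G)\,\hat w=g,\qquad g_u=\sum_{v\text{ child of }u}n_v\hat w_v-n_u\hat w_u\mathbf 1[u\ne o].\tag{6}$$

Here $\|g\|_2\le\|g\|_1\le2n$. Write $e=\hat w-\mathbf 1/n$.

The Laplacian of a connected graph on $n$ nodes has second eigenvalue at least $n^{-2}$. So for every $H$ we have $\|e\|_2\le2n^3/K\le1/(4n)$, and the dynamic range of $\hat w$ is below $2$. If $H$ is connected and spanning, the same argument gives

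$$\|e\|_\infty\le\frac{2n^3}{K^2}=\frac1{4Kn^3}.$$

Otherwise, let $U$ be a component of $(V,H)$ that does not contain $o$, and sum (6) over $U$. The $L_H$ term vanishes, so the left side is at most $(Kn^2/2)\|e\|_\infty$ in absolute value. If $\hat w$ were uniform, the right side would equal $-|U|/n$. Its actual value differs from this by at most $n^2\|e\|_\infty$. Therefore

$$\|e\|_\infty\ge\frac1{Kn^3}.$$

The assumed protocol has additive error at most $1/(32n^9)=1/(4Kn^3)$. So it separates the two cases. Each node tests whether its output is within $1/(2Kn^3)$ of $1/n$, and the answers are combined in $O(\operatorname{diam}G)$ rounds. Fact 4 gives

$$t+O(\operatorname{diam}G)\ge\mathrm{SQ}(G)/\operatorname{polylog}(n).$$

It remains to show that $t\ge\operatorname{diam}G-1$. Take $u,u'$ at distance $\operatorname{diam}G$. If all counts equal $2$, then $\hat w_{u'}=1/n$. If we change $c(u,v)$ to $1$ for every neighbor $v$ of $u$, then $\hat w_u=2/(n+1)$ and every other coordinate is $1/(n+1)$.

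Both inputs are admissible, and no output at $u'$ is accurate enough for both. They differ only at $u$ and its neighbors. If $t<\operatorname{diam}G-1$, the output of $u'$ has the same law on both inputs, a contradiction. ∎

*Proof of Corollary 2.* Regard the graph as a comparison graph. Corollary 1, with $B=2$, $N=n^{O(1)}$ and $\varepsilon=1/(32n^9)$, gives a protocol that satisfies the hypothesis of Theorem 4 and uses $r(G)\operatorname{polylog}(n)$ rounds. Hence $\mathrm{SQ}(G)\le r(G)\operatorname{polylog}(n)$. Proposition 1 completes the proof. ∎
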